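# Bayesian Optimization with Anytime Safety Guarantees and Near-Optimal Regret via Audits

Claude

*Autonomous unpublished manuscript*

**Abstract.** In black-box optimization under a safety constraint, each trial returns noisy values of an objective and of a constraint function, and only a limited number of trials may be unsafe. The SAFE-BOCP scheme of Zhang, Park and Simeone keeps the fraction of unsafe trials below a target $\alpha$ at a fixed horizon $T$, whatever the constraint function. It has no guarantee on the objective, and we show that its regret under Gaussian noise is linear in $T$. This paper introduces SAFE-BOA, which meets any concave violation budget at all times, for every constraint function, given a single quantile bound on the noise. Under regular noise, it converges even with a misspecified kernel. With a correct kernel of information gain $\gamma_m$, a mild sensitivity condition, and $m$ tolerated violations, its regret is $\tilde O(T\sqrt{\gamma_m/m})$, with no knowledge of the function norms or of the noise power. Lower bounds show that this rate is optimal up to logarithmic factors for radial basis function (RBF) and Matérn kernels. Finally, we find the asymptotically exact safety margin needed when the constraint may also drift over time.

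## I. Introduction

### A. Context and Scope

Tuning a controller, dosing a drug and operating a reactor all require trials on a system whose performance and safety are unknown beforehand. Safe Bayesian optimization (BO) guides such trials with Gaussian process (GP) surrogates. Its standard representative, SAFEOPT [2], [3], is safe only if a valid bound is known on the norm of the constraint function in a reproducing kernel Hilbert space (RKHS).

Zhang, Park and Simeone [1] removed this requirement by tolerating a fraction $\alpha$ of unsafe trials and applying online conformal prediction (CP) [4]. Their theorems concern safety alone, which could also be ensured by never leaving a known safe point. We ask how well one can optimize while remaining safe for every constraint function.

### B. Related Work

Other responses to the unknown RKHS norm assume Lipschitz and noise bounds [5] or estimate the norm from data [6]. Constrained kernel bandits [7], [8] bound both regret and cumulative violation. In all these works, safety depends on a model of the constraint.

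On the conformal side, reference [9] extends the safety guarantee of [1] to counterfactual constraints, and reference [10] studies coverage under corrupted feedback. The closest positive result is due to Yeh et al. [11]. They show that conformal controllers that ignore the objective can have linear regret, and they combine risk control with sublinear regret. Their results require convex costs and exactly observed safety losses that are convex or monotone.

The closest negative results are due to Aggarwal [12], who studies online convex optimization with noisy constraint values and measures violations by their size. Our converses use the same two devices, namely a constant offset and random shifts hidden in the noise, but they concern the number of violations.

Several of our tools are also borrowed:

- Paying for exploration with safe plays comes from conservative bandits [13].
- Testing proposed candidates on fresh data comes from [14], [15].
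- Designs that trade variance against estimated gaps, and their inductive analysis, come from [16], [17].
- Confidence bounds for designs fixed in advance come from [18], [19], and the bump construction from [20].
- The counting rule of Sec. VII is a sequential analogue of Storey's estimator [21]. Its critical margin has the form of the detection boundary of the maximum test in [22].

### C. Main Contributions

We propose *safe BO with audits* (SAFE-BOA). The surrogates only nominate solutions, and a nominee is adopted once it passes a model-free test based on repeated evaluations. Table I compares it with [1].

**Table I. Guarantees under noisy constraint feedback**

| | SAFE-BOCP [1] | SAFE-BOA |
|---|---|---|
| Safe for any constraint function | yes | yes |
| Times covered | one fixed horizon | all |
| Noise needed for safety | independent, known tail bound | one conditional quantile bound |
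| Final decision proved safe | no | yes |
| Regret (RBF kernel, Gaussian noise) | linear (Proposition 1) | $\tilde O(\sqrt{T/\alpha})$ |

Our contributions are the following.

- We prove a safety guarantee that implies those of [1, Theorems 2 and 3], under a weaker noise assumption (Theorem 2).
- For the same algorithm, we prove convergence under any continuous kernel (Theorem 3) and a regret bound for every concave budget (Theorem 4).
- We prove that this regret cannot be improved beyond logarithmic factors (Theorem 5).
- For drifting constraints, we determine the smallest workable safety margin, including its constant, and attain it by retuning SAFE-BOCP (Theorem 6). At a fixed violation rate, the margin falls from order $\sqrt{\ln T}$ to order $1/\sqrt{\ln T}$.

Sec. II states the problem and Sec. III reviews SAFE-BOCP. Sec. IV presents SAFE-BOA, and Secs. V and VI give the upper and lower bounds. Sec. VII treats drift, and Sec. VIII concludes.

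## II. Problem Formulation

### A. Optimization Problem and Safety Constraint

We wish to maximize $f(x)$ subject to $q(x)\ge0$ over a compact set $\mathcal X\subset\mathbb R^d$. The optimal value $f^{\rm opt}$ is finite, and a point $x_0$ with $q(x_0)\ge0$ is known. At step $t$, the optimizer selects $x_t$ and observes
$$y_t=f(x_t)+\epsilon_{f,t},\qquad z_t=q(x_t)+\epsilon_{q,t}.$$
We write $\mathcal F_{t-1}$ for the history up to and including the choice of $x_t$. The number of violations, their total depth and the regret are
$$V_T=\sum_{t\le T}\mathbb 1(q(x_t)<0),\quad W_T=\sum_{t\le T}[-q(x_t)]_+,\quad R_T=\sum_{t\le T}[f^{\rm opt}-f(x_t)]_+ .$$
An unsafe trial thus earns no credit for exceeding $f^{\rm opt}$.

A *budget* is a concave, nondecreasing, unbounded function $b$ on $[0,\infty)$ with $b(0)=0$ and $b(1)\le1$. Examples are $\alpha t$, $\sqrt t$ and $\ln(1+t)$. Given $\delta\in(0,1)$, we require
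$$\Pr\big(V_t\le b(t)\text{ for all }t\ge1\big)\ge1-\delta. \tag{1}$$
With $b(t)=\alpha t$, this implies the requirement $\Pr(V_T\le\alpha T)\ge1-\delta$ of [1] for every $T$.

### B. Working Assumptions

Safety will rest on the first assumption alone.

**Assumption 1.** There are known $\omega\in\mathbb R$ and $p\in[0,1]$ with $\Pr(\epsilon_{q,t}>\omega\mid\mathcal F_{t-1})\le p$ for all $t$.

Noise with conditional median zero satisfies it with $(\omega,p)=(0,1/2)$, whatever its scale, tails or dependence. The next two assumptions serve only to prove optimality, and the algorithm does not know their constants.

**Assumption 2.** Assumption 1 holds with $(\omega,p)=(0,1/2)$. For some $\sigma\ge1$, both noises are $\sigma$-sub-Gaussian given $\mathcal F_{t-1}$, and $\Pr(\epsilon_{q,t}\ge-s\mid\mathcal F_{t-1})\ge\frac12+\frac{s}{3\sigma}$ for $0<s\le\sigma$.

This covers zero-mean Gaussian noise of any variance in $[0,\sigma^2]$.

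**Assumption 3.** For some $B,L\ge1$, the RKHS norms for the kernel $\kappa$ in use satisfy $\|f\|_\kappa,\|q\|_\kappa\le B$. Moreover, for each $s\in(0,1/L]$ there is an $x$ with $q(x)\ge s$ and $f(x)\ge f^{\rm opt}-Ls$.

The second condition holds for some $L$ if an optimal solution is strictly feasible. It also holds if $f$ and $q$ are concave on a convex domain and some point is strictly feasible.

## III. SAFE-BOCP

This section recalls the reference scheme and shows that it stalls under noise.

### A. Operation and Safety Property

For noisy feedback, the scheme of [1] starts from $\Delta\alpha_1<1$ and updates
$$\Delta\alpha_{t+1}=\Delta\alpha_t+\eta\big(\mathbb 1(z_t<\omega_q)-\alpha_{\rm algo}\big), \tag{2}$$
where $\eta>0$ and $\alpha_{\rm algo}=(T\alpha-1-(1-\Delta\alpha_1)/\eta)/(T-1)\le\alpha$. Given a tail bound $F^+$, the back-off threshold is
$$\omega_q=\inf\{w:F^+(w)\le1-(1-\delta)^{1/T}\}.$$
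The iterates and the final decision are drawn from a GP safe set, which collapses to $\{x_0\}$ whenever $\Delta\alpha_t\ge1$. We take $T$ large enough that $\alpha_{\rm algo}\ge0$.

**Theorem 1** (Safety Guarantee of SAFE-BOCP [1, Theorem 3]). *If the constraint noise is independent over time and $\Pr(\epsilon_{q,t}\ge w)\le F^+(w)$ for all $t$ and $w$, then $\Pr(V_T\le\alpha T)\ge1-\delta$.*

This hypothesis implies Assumption 1 for any $\omega$, with $p=\min\{1,F^+(\omega)\}$.

### B. Behavior at Large Horizons

**Proposition 1** (Stalling). *Fix $\alpha<1$, $\delta$, $\eta$ and $\Delta\alpha_1$. Let $q$ be bounded, and let its noise be i.i.d. Gaussian with positive variance. With probability tending to one as $T\to\infty$, SAFE-BOCP selects $x_0$ at every step after $t_0=\lceil2(1-\Delta\alpha_1)/(\eta(1-\alpha))\rceil$, and returns $x_0$.*

*Proof.* Since $1-(1-\delta)^{1/T}\to0$, we have $\omega_q\to\infty$. Hence the i.i.d. variables $I_t=\mathbb 1(\sup q+\epsilon_{q,t}\ge\omega_q)$ have mean $\pi_T\to0$. Their running averages form a nonnegative reverse martingale. By Doob's inequality, they all stay below $(1-\alpha)/2$ with probability at least $1-2\pi_T/(1-\alpha)$. On this event, (2) and $\mathbb 1(z_t<\omega_q)\ge1-I_t$ give $\Delta\alpha_{t+1}\ge\Delta\alpha_1+\eta t(1-\alpha)/2\ge1$ for all $t\ge t_0$. ∎

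The regret is therefore linear unless $x_0$ is already optimal.

## IV. Safe Bayesian Optimization via Audits

Proposition 1 arises because each trial is judged from one noisy reading. SAFE-BOA instead gathers many readings at a few points, and reuses the points that are cleared.

### A. Surrogate Models

Let $\kappa$ be a continuous kernel with $\kappa(x,x)\le1$. We use zero-mean GPs with nominal noise variance one. Given $n$ inputs with Gram matrix $\mathbf K$, covariance vector $\boldsymbol\kappa(x)$ and outputs $\mathbf y$, the posterior mean and variance are
$$\mu(x)=\boldsymbol\kappa(x)^{\sf T}(\mathbf K+\mathbf I)^{-1}\mathbf y,\qquad s_n^2(x)=\kappa(x,x)-\boldsymbol\kappa(x)^{\sf T}(\mathbf K+\mathbf I)^{-1}\boldsymbol\kappa(x).$$
The information gain $\gamma_n$ is the maximum of $\frac12\ln\det(\mathbf I+\mathbf K)$ over all $n$ inputs. Fix a nondecreasing sequence $\Gamma_n\ge\max\{1,3\gamma_n\}$. Also fix a sequence $v_1,v_2,\dots$ in $\mathcal X$ that visits each point of a countable dense subset infinitely often. Define
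$$u_k=\sqrt{\frac{\Gamma_{2^k}}{2^k}},\quad N_k=\Big\lceil\frac{2^k}{k+1}\Big\rceil,\quad N_k'=\lceil k2^{k/2}\rceil,\quad\delta_k=\frac{\delta}{k(k+1)(k+2)}.$$
Note that $\sum_{k\ge1}(k+2)\delta_k=\delta$.

### B. SAFE-BOA

Step $t$ is a *probe* if $\lfloor b(t)\rfloor>\lfloor b(t-1)\rfloor$. The increments of $b$ are at most one, so exactly $\lfloor b(t)\rfloor$ of the first $t$ steps are probes. At every other step, the optimizer selects its current *incumbent*. The probes are spent as follows.

**Algorithm 1: SAFE-BOA**

Initialize the incumbent $a_0=x_0$ and the estimated gap $\hat g_0\equiv0$. For epochs $k=1,2,\dots$:

1. **Design.** For $i=1,\dots,2^k$, probe
$$\tilde x_i\in\arg\max_{x\in\mathcal X}\ \big\{s_{i-1}^2(x)-u_k\,\hat g_{k-1}(x)\big\}, \tag{3}$$
where $s_{i-1}^2$ is the variance given $\tilde x_1,\dots,\tilde x_{i-1}$ only. Let $\mu_{f,k}$ and $\mu_{q,k}$ be the posterior means given these $2^k$ probes.
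2. **Shortlist.** Set $c_0=a_{k-1}$ and $c_{k+1}=v_k$. For $j=1,\dots,k$, let $c_j$ maximize $\mu_{f,k}$ over $\{x:\mu_{q,k}(x)\ge2^{-j}\}\cup\{a_{k-1}\}$.
3. **Audit.** Probe each of $c_0,\dots,c_k$ a further $N_k$ times, and probe $c_{k+1}$ a further $N_k'$ times. A candidate with $S$ readings $z_t\ge\omega$ out of $N$ *passes* if $\Pr(\mathrm{Bin}(N,p)\ge S)\le\delta_k$. Its *score* is the average of its readings $y_t$, reduced by $1/k$ in the case of $c_{k+1}$.
4. **Update.** Call $c_0$ and the candidates that passed *eligible*. Let $a_k$ be an eligible candidate of highest score, and set
$$\hat g_k(x)=\max\{0,\ \mu_{f,k}(a_k)-\mu_{f,k}(x),\ -\mu_{q,k}(x)\}.$$

The decision at any time is the incumbent. No confidence width has to be chosen: the shortlist tries all margins $2^{-j}$, and the audit reveals which ones suffice. Epoch $k$ uses between $2\cdot2^k$ and $5\cdot2^k$ probes.

### C. Safety Guarantees

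We need the following standard fact.

**Lemma 1** (Binomial Comparison). *If binary variables satisfy $\Pr(I_i=1\mid I_1,\dots,I_{i-1})\le p$ for $i\le N$, their sum is stochastically at most $\mathrm{Bin}(N,p)$. The same holds with both inequalities reversed.*

*Proof.* Realize $I_i$ as the indicator that an independent uniform variable $U_i$ falls below the conditional probability, and compare it with $\mathbb 1(U_i<p)$. ∎

**Theorem 2** (Safety Guarantee of SAFE-BOA). *Under Assumption 1, for any $f$, $q$, kernel and budget, with probability at least $1-\delta$ all incumbents are safe and $V_t\le b(t)$ for all $t$. With noiseless constraint feedback and $\omega=0$, this holds surely.*

*Proof.* Condition on the history before the audit of a candidate $c$ with $q(c)<0$. A reading $z_t\ge\omega$ forces $\epsilon_{q,t}>\omega$. By Lemma 1, $S$ is stochastically at most $\mathrm{Bin}(N,p)$, so $c$ passes with probability at most $\delta_k$. In the noiseless case $S=0$, and $c$ never passes.

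By the union bound, no unsafe candidate ever passes, except with probability $\delta$. All incumbents are then safe. Violations can thus occur only at probes, and $V_t\le\lfloor b(t)\rfloor$. ∎

## V. Optimality Guarantees

We first analyze the audits, which need no model, and then the surrogates.

### A. Convergence Under Any Kernel

Define $\ell_k=\ln(2/\delta_k)$, $\xi_k(N)=\sigma\sqrt{2\ell_k/N}$ and $\zeta_k=\sigma^2(\ell_k+k)2^{-k/2}$. The sequence $\zeta_k$ is summable. The inequality of arithmetic and geometric means (AM–GM) gives
$$\xi_k(N_k)\le2\sigma\sqrt{\ell_kk}\,2^{-k/2}\le\zeta_k,\qquad\xi_k(N_k')\le\frac1k+\frac k4\,\xi_k(N_k')^2\le\frac1k+\zeta_k. \tag{4}$$

**Lemma 2** (Accuracy of the Audits). *Under Assumption 2, with probability at least $1-3\delta$, the following hold in every epoch $k$.*

*(i) The incumbent $a_k$ is safe.*

*(ii) A candidate $c$ audited $N$ times has average reading within $\xi_k(N)$ of $f(c)$, and it passes if $3\xi_k(N)\le\min\{q(c),\sigma\}$.*

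*(iii) Every eligible $c$ satisfies $f(a_k)\ge\mathrm{score}(c)-\zeta_k$. Every eligible $c_j$ with $j\le k$ satisfies $f(a_k)\ge f(c_j)-2\zeta_k$.*

*Proof.* By Theorem 2, (i) fails with probability at most $\delta$. For one candidate, the first claim in (ii) fails with probability at most $2e^{-\ell_k}=\delta_k$, by sub-Gaussianity.

For the second claim, let $h=\sqrt{\ell_k/(2N)}$. Each reading $z_t$ is nonnegative with conditional probability at least $\frac12+\xi_k(N)/\sigma=\frac12+2h$. By Lemma 1 and Hoeffding's inequality, $S\ge N(\frac12+h)$ except with probability $e^{-\ell_k}$. Such a count passes, since $\Pr(\mathrm{Bin}(N,\frac12)\ge N(\frac12+h))\le e^{-\ell_k}\le\delta_k$. Hence (ii) fails with total probability at most $2\delta$.

By (ii) and (4), no score exceeds the true objective value by more than $\zeta_k$. The scores of $c_0,\dots,c_k$ fall short of it by at most $\zeta_k$. This gives (iii). ∎

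**Theorem 3** (Convergence of SAFE-BOA). *Let Assumption 2 hold and let $f$ and $q$ be continuous. For any kernel and budget, with probability at least $1-3\delta$, all incumbents are safe and*
$$\liminf_{k\to\infty}f(a_k)\ge\sup\{f(x):q(x)>0\}.$$
*In particular, $f(a_k)\to f^{\rm opt}$ if some optimal solution is a limit of strictly feasible points.*

*Proof.* Work on the event of Lemma 2, and take $v$ in the dense subset with $q(v)>0$. Since $\xi_k(N_k')\to0$, the point $v$ passes in every sufficiently late epoch with $v_k=v$. In each such epoch, $f(a_k)\ge f(v)-\xi_k(N_k')-1/k-\zeta_k$.

Since $c_0$ is always eligible, all later epochs together lower the incumbent's value by at most $2\sum_{j>k}\zeta_j$. Letting $k\to\infty$ along these epochs gives $\liminf f(a_k)\ge f(v)$. Density and continuity complete the proof. ∎

### B. Accuracy of the Surrogates

**Lemma 3** (Design). *In epoch $k$, with $n=2^k$, every $x\in\mathcal X$ satisfies*
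$$s_n^2(x)+\frac{u_k}{n}\sum_{i=1}^n\hat g_{k-1}(\tilde x_i)\le u_k\big(u_k+\hat g_{k-1}(x)\big).$$

*Proof.* Posterior variances decrease as inputs are added, so (3) gives, for each $i$,
$$s_n^2(x)-u_k\hat g_{k-1}(x)\le s_{i-1}^2(\tilde x_i)-u_k\hat g_{k-1}(\tilde x_i).$$
We have $\prod_i(1+s_{i-1}^2(\tilde x_i))=\det(\mathbf I+\mathbf K)$, and $s\le\ln(1+s)/\ln2$ on $[0,1]$. Hence $\sum_is_{i-1}^2(\tilde x_i)\le3\gamma_n\le nu_k^2$. Averaging over $i$ proves the claim. ∎

Write $\kappa_x=\kappa(x,\cdot)$. Let $\mathcal N_k$ be the size of a smallest $2^{-k}$-net of $\mathcal X$ in the distance $\|\kappa_x-\kappa_{x'}\|_\kappa$. Define
$$\Lambda_k=\ln\frac{4(\mathcal N_k+2^k)}{\delta_k},\qquad B_k=B+3\sigma\sqrt{\Lambda_k},$$
and let $e_k(x)=\max\{|\mu_{f,k}(x)-f(x)|,|\mu_{q,k}(x)-q(x)|\}$.

**Lemma 4** (Estimation Error). *Under Assumptions 2 and 3, with probability at least $1-\delta$, for all $k$ and $x$,*
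$$e_k(x)\le B_k\sqrt{u_k(u_k+\hat g_{k-1}(x))}.$$

*Proof.* Condition on the history before epoch $k$. Rule (3) does not use the new observations, so the $n=2^k$ design points are fixed. Let $E$ be the operator that evaluates an RKHS function at these points, and set $A=E^*E+I$. Define
$$\mathbf h(x)=(\mathbf K+\mathbf I)^{-1}\boldsymbol\kappa(x)=EA^{-1}\kappa_x.$$
With $\boldsymbol\epsilon$ the noise vector, we have
$$\mu_{f,k}(x)-f(x)=\mathbf h(x)^{\sf T}\boldsymbol\epsilon-\langle A^{-1}\kappa_x,f\rangle,$$
$$s_n^2(x)=\langle\kappa_x,A^{-1}\kappa_x\rangle=\|\mathbf h(x)\|^2+\|A^{-1}\kappa_x\|_\kappa^2 .$$
Thus $|\langle A^{-1}\kappa_x,f\rangle|\le Bs_n(x)$, and likewise for $q$.

By a union bound, except with probability $4(\mathcal N_k+n)e^{-\Lambda_k}=\delta_k$, both noise vectors satisfy $\|\boldsymbol\epsilon\|_\infty\le\sigma\sqrt{2\Lambda_k}$ and $|\mathbf h(x')^{\sf T}\boldsymbol\epsilon|\le\sigma\sqrt{2\Lambda_k}\|\mathbf h(x')\|$ at all net points $x'$. Since $\|EA^{-1}\|\le1/2$, each $x$ has a net point with $\|\mathbf h(x)-\mathbf h(x')\|\le1/(2n)$. Therefore
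$$|\mathbf h(x)^{\sf T}\boldsymbol\epsilon|\le\sigma\sqrt{2\Lambda_k}\Big(s_n(x)+\frac1{2n}+\frac1{2\sqrt n}\Big)\le\sigma\sqrt{2\Lambda_k}\,\big(s_n(x)+u_k\big).$$
By Lemma 3, both $s_n(x)$ and $u_k$ are at most $\sqrt{u_k(u_k+\hat g_{k-1}(x))}$. The claim follows from $2\sqrt2<3$ and $\sum_k\delta_k\le\delta$. ∎

For the rest of this section, we work on the events of Lemmas 2 and 4. Define the accuracy $r_k=5B_k^2u_k$ for $k\ge1$, and set $r_0=r_1$. Since $B_k$ and $\Gamma_n$ are nondecreasing, $u_k\ge2^{-k/2}$ and $\Lambda_k\ge(\ell_k+k)/2$, we have
$$r_{k-1}\le\sqrt2\,r_k,\qquad r_k\ge5u_k,\qquad r_k\ge22\zeta_k,\qquad r_0\ge2B. \tag{5}$$
Define also the true gap
$$g_k(x)=\max\{0,\ f(a_k)-f(x),\ -q(x)\}.$$
It is at most $2B$, and $g_k(a_k)=0$ because $a_k$ is safe.

**Lemma 5** (Errors Relative to Gaps). *For all $x$,*
$$e_k(x)\le r_k+\tfrac12g_{k-1}(x)\qquad(k\ge1), \tag{6}$$
$$|\hat g_k(x)-g_k(x)|\le3r_k+\tfrac12g_k(x)\qquad(k\ge0). \tag{7}$$

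*Proof.* For $k=0$, (7) holds because $g_0\le2B\le r_0$. Suppose that it holds for $k-1$. Lemma 4, AM–GM and (5) give
$$e_k(x)\le\frac52B_k^2u_k+\frac{u_k+\hat g_{k-1}(x)}{10}\le\Big(\frac12+\frac1{50}+\frac{3\sqrt2}{10}\Big)r_k+\frac3{20}g_{k-1}(x),$$
which implies (6).

By Lemma 2(iii), $f(a_k)\ge f(a_{k-1})-r_k$, so $g_{k-1}\le g_k+r_k$. Hence $e_k(x)\le\frac32r_k+\frac12g_k(x)$. Inequality (7) now follows from $|\hat g_k(x)-g_k(x)|\le e_k(a_k)+e_k(x)$. ∎

**Lemma 6** (Quality of the Shortlist). *In epoch $k$, we have $g_{k-1}(c_j)\le4r_k$ for all $j\le k$. If $r_k\le1/8$, then $f(a_k)\ge f(x)-5r_k$ for every $x$ with $q(x)\ge9r_k$.*

*Proof.* If $c_j=a_{k-1}$, its gap is zero. Otherwise $\mu_{q,k}(c_j)>0$ and $\mu_{f,k}(c_j)\ge\mu_{f,k}(a_{k-1})$. Then (6) gives
$$g_{k-1}(c_j)\le e_k(a_{k-1})+e_k(c_j)\le2r_k+\tfrac12g_{k-1}(c_j).$$
In both cases, $g_{k-1}(c_j)\le4r_k$ and $e_k(c_j)\le3r_k$.

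Now let $q(x)\ge9r_k$. If $f(x)\le f(a_{k-1})$, the claim follows from Lemma 2(iii). Otherwise $g_{k-1}(x)=0$, so $e_k(x)\le r_k$ and $\mu_{q,k}(x)\ge8r_k$.

Since $2^{-k}\le4r_k\le1/2$, some $j\in\{1,\dots,k\}$ satisfies $4r_k\le2^{-j}\le8r_k$. The point $x$ competes in the definition of $c_j$, so $f(c_j)\ge f(x)-4r_k$.

Either $c_j$ is the same point as the eligible candidate $c_0$, or $q(c_j)\ge2^{-j}-3r_k\ge r_k$. In the latter case $c_j$ passes, because $3\xi_k(N_k)\le r_k\le\sigma$. In both cases, Lemma 2(iii) gives $f(a_k)\ge f(c_j)-r_k$. ∎

### C. Regret Guarantee

**Theorem 4** (Regret of SAFE-BOA). *Under Assumptions 2 and 3, the following holds with probability at least $1-4\delta$. For all $T$ with $m=\lfloor b(T)\rfloor\ge2$, writing $K=\lfloor\log_2m\rfloor$,*
$$V_T\le m,\qquad R_T\le CLBB_K^2\,T\sqrt{\Gamma_m/m},\qquad W_T\le CBB_K^2\sqrt{m\Gamma_m},$$
*where $C$ is an absolute constant. The incumbent at step $T$ is safe, and its value is within $CLBB_K^2\sqrt{\Gamma_m/m}$ of $f^{\rm opt}$.*

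*Proof.* Let $k(t)$ be the first epoch not completed before step $t\le T$. Epoch $k-1$ uses at least $2^k$ probes, so $k(t)\le K$. The first $k$ epochs use at most $10(2^k-1)$ probes, so $10\cdot2^{k(t)}\ge b(t)\ge mt/T$, where the last step uses concavity.

Put $G=5B_K^2\sqrt{\Gamma_m}$, so that $r_k\le G2^{-k/2}$ for $1\le k\le K$. With $k=k(t)$,
$$[f^{\rm opt}-f(x_t)]_+\le f^{\rm opt}-f(a_{k-1})+g_{k-1}(x_t),\qquad[-q(x_t)]_+\le g_{k-1}(x_t). \tag{8}$$

*Incumbents.* We claim that $f^{\rm opt}-f(a_k)\le18LBr_k$ for all $k\ge0$. If $k\ge1$ and $9r_k\le1/L$, Lemma 6 and Assumption 3 give the bound $(9L+5)r_k$. Otherwise the trivial bound $2B$ suffices. Using (5), we obtain
$$f^{\rm opt}-f(a_{k(t)-1})\le81LBG\sqrt{T/(mt)}.$$
At $t=T$ this is the last claim of the theorem. The sum over $t\le T$ is at most $162LBG\,T/\sqrt m$.

*Probes.* The term $g_{k-1}(x_t)$ vanishes except at probes. Epoch $k$ has three kinds.

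- For the design, Lemma 3 at $x=a_{k-1}$ and (7) bound the average of $\hat g_{k-1}(\tilde x_i)$ by $u_k+3r_{k-1}$. Also $g_{k-1}\le2\hat g_{k-1}+6r_{k-1}$ by (7). The total is at most $2^k(2u_k+12r_{k-1})\le18\cdot2^kr_k$.
- The audits of $c_0,\dots,c_k$ use at most $2\cdot2^k$ probes. By Lemma 6, they contribute at most $8\cdot2^kr_k$.
- The audit of $c_{k+1}$ contributes at most $2BN_k'\le4B2^k\zeta_k\le B2^kr_k$.

Summing over $k\le K$ gives at most $27BG\sum_{k\le K}2^{k/2}\le93BG\sqrt m$. The theorem follows from (8) and $m\le T$, with $C=1275$. ∎

For RBF and Matérn kernels, the map $x\mapsto\kappa_x$ is Hölder continuous. Hence $\ln\mathcal N_k=O(k)$ and $B_K^2=O(B^2+\sigma^2\ln(m/\delta))$. It is known that $\gamma_n=O(\ln^{d+1}n)$ for the RBF kernel [23], and that $\gamma_n=\tilde O(n^{d/(2\nu+d)})$ for the Matérn kernel of smoothness $\nu>1/2$ [24]. Choosing $\Gamma_n$ of these orders yields
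$$R_T=\tilde O\big(T/\sqrt m\big)\ \ \text{(RBF)},\qquad R_T=\tilde O\big(Tm^{-\nu/(2\nu+d)}\big)\ \ \text{(Matérn)}. \tag{9}$$
The benchmark is the global constrained optimum, which need not be connected to $x_0$ through safe points.

## VI. Lower Bounds

We now show that both rates in (9) are tight for $m\le T/2$. The bounds apply even if safety is required at a single horizon only, as in [1]:
$$\Pr(V_T\le m)\ge1-\delta. \tag{10}$$
Here $m\ge1$ is an integer. The constraint noise is i.i.d. $\mathcal N(0,\sigma_q^2)$ with $\sigma_q>0$, independently of the objective noise.

**Lemma 7** (Change of Constraint). *Fix $f$ and an optimizer that satisfies (10) for a function $q'$ that is negative on a set $D$. Let $D_1,\dots,D_M\subseteq D$ be disjoint, and let $q_1,\dots,q_M$ satisfy $|q_i-q'|\le\Delta\,\mathbb 1_{D_i}$. If $m\Delta^2\le M\sigma_q^2/4$, then under some $q_i$, with probability at least $3/4-\delta$, at most $m$ iterates lie in $D$.*

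*Proof.* Halt the optimizer when it selects a point of $D$ for the $(m+1)$-th time, before any feedback is given. Under $q'$, it halts with probability at most $\delta$.

The halted optimizer makes at most $m$ evaluations in $D$. So some $D_i$ receives at most $m/M$ of them in expectation under $q'$. By the chain rule, the Kullback–Leibler divergence between the laws of the halted history under $q'$ and under $q_i$ is at most $m\Delta^2/(2M\sigma_q^2)\le1/8$. By Pinsker's inequality, the two halting probabilities differ by at most $1/4$. ∎

Call the constraint *$\lambda$-active*, for $\lambda>0$, if $f^{\rm opt}-f(x)\ge\lambda q(x)$ at every safe $x$. For example, let $q$ be any RKHS function that changes sign on a connected domain, with $q(x_0)>0$, and let $f=-q$. This instance is $1$-active and satisfies Assumption 3.

**Theorem 5** (Price of Safety).

*(a) Suppose that an optimizer satisfies (10) for every constraint function that is nonnegative at $x_0$. On every $\lambda$-active instance with $q(x_0)\ge\sigma_q/(2\sqrt m)$, with probability at least $3/4-\delta$,*
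$$R_T\ge\frac{\lambda\sigma_q(T-m)}{2\sqrt m}.$$

*(b) Let $\kappa$ be a Matérn kernel on $[0,1]^d$, and let $x_0=0$. There are $B,c>0$, independent of $m$ and $T$, with the following property. If an optimizer satisfies (10) on all instances obeying Assumption 3 with this $B$ and $L=1$, then on one of them $R_T\ge c(T-m)m^{-\nu/(2\nu+d)}$ with probability at least $3/4-\delta$.*

*Proof.* (a) Apply Lemma 7 with $M=1$, $q_1=q$, $\Delta=\sigma_q/(2\sqrt m)$, $D=D_1=\{q<\Delta\}$ and $q'=q-\Delta\mathbb 1_D$. Each iterate outside $D$ has regret at least $\lambda\Delta$.

(b) Let $n=\lceil m^{1/(2\nu+d)}\rceil$ and $\vartheta=\min\{\sigma_q,1\}n^{-\nu}/4$. Split $[1/2,1]^d$ into $M=n^d$ cubes with interiors $D_i$. Let $\psi_i$ be a fixed smooth bump with values in $[0,1]$ and peak $1$, rescaled to be supported in $D_i$.

Fix smooth functions $\chi,\varphi$ with values in $[0,1]$ such that $\chi(0)=1$, $\varphi=1$ on $[1/2,1]^d$, and $\chi\varphi=0$. Set
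$$f=\vartheta\varphi,\qquad q'=2\chi-\vartheta,\qquad q_i=q'+2\vartheta\psi_i,\qquad D=\{\chi=0\}.$$
The Matérn RKHS norm is equivalent to the Sobolev norm of order $\nu+d/2$. Rescaling therefore gives $\|\psi_i\|_\kappa=O(n^\nu)$, and all these functions have norm at most a constant $B$.

Under $q'$, we have $f^{\rm opt}=0$, and $x_0$ verifies Assumption 3 with $L=1$. Under $q_i$, we have $f^{\rm opt}=\vartheta$. The assumption is then verified by the peak of $\psi_i$ for $s\le\vartheta$, and by $x_0$ for $\vartheta<s\le1$.

Lemma 7 applies with $\Delta=2\vartheta$, because $m\le n^{2\nu+d}$. Under $q_i$, each iterate outside $D$ has regret $\vartheta$. The claim follows from $n\le2m^{1/(2\nu+d)}$. ∎

Part (a) holds instance by instance, even for an optimizer designed with the true $f$ and $q$ in mind. With $m=\alpha T$ and $\alpha\le1/2$, it shows that regret of order $\sqrt{T/\alpha}$ is the unavoidable cost of an assumption-free guarantee.

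## VII. Drifting Constraints

Audits exploit the fact that $q$ is fixed, whereas the guarantee of [1] does not. We now determine how far Theorem 1 can be improved without using this fact.

### A. Retuned Back-Off

Let $\phi$, $F$ and $Q=1-F$ be the standard Gaussian density, distribution function and tail. An optimizer is *drift-safe* if
$$\Pr\Big(\sum_{t\le T}\mathbb 1(q_t(x_t)<0)\le m\Big)\ge1-\delta$$
for all sequences $q_1,\dots,q_T$ with $q_t(x_0)\ge0$, and all independent noises that satisfy the hypothesis of Theorem 1 with $F^+(w)=Q(w/\sigma_q)$.

Let $T\to\infty$ and $m\to\infty$ with $m\le\alpha T$, for fixed $\alpha,\delta\in(0,1)$. Define the critical margin
$$\Delta_T=\sigma_q\big(\sqrt{2\ln T}-\sqrt{2\ln m}\big).$$
Put $\pi_m=(\ln m)/m$, and let $J$ be the largest integer with $\Pr(\mathrm{Bin}(m,\pi_m)<J)\le\delta$. By Chebyshev's inequality, $J/\ln m\to1$. The *retuned* scheme runs (2) with
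$$\omega_q=\sigma_qF^{-1}(\pi_m),\qquad\eta=1/J,\qquad\alpha_{\rm algo}=\Delta\alpha_1=0.$$
It falls back to $x_0$ once $J$ steps have been *flagged* by a reading below $\omega_q$. This threshold is negative, close to $-\sigma_q\sqrt{2\ln m}$, while that of [1] is close to $+\sigma_q\sqrt{2\ln T}$.

### B. Safety Guarantee and Optimality

**Theorem 6** (Exact Margin Under Drift).

*(a) For large $T$, the retuned scheme is drift-safe. For any $c>1$ and $\mathcal N(0,\sigma_q^2)$ noise, the probability that it falls back while all its earlier iterates satisfy $q_t(x_t)\ge c\Delta_T$ tends to zero.*

*(b) Let $0<c<1$ and $\alpha^{(1-c)^2}<\theta<1$. Run any drift-safe optimizer on a fixed $q$ with $q(x_0)\ge c\Delta_T$ and $\mathcal N(0,\sigma_q^2)$ noise. With probability at least $1-\delta-o(1)$, more than $(1-\theta)T$ iterates satisfy $q(x_t)\ge c\Delta_T$.*

*Proof.* Rescale so that $\sigma_q=1$, and write $w_m=\sqrt{2\ln m}$ and $w_T=\sqrt{2\ln T}$. We use the identity and the standard tail bound
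$$w_m\Delta_T+\tfrac12\Delta_T^2=\ln(T/m),\qquad Q(w+s)\le e^{-ws-s^2/2}Q(w)\quad(w,s\ge0). \tag{11}$$

(a) Each unsafe step is flagged with conditional probability at least $\pi_m$. An $(m+1)$-th unsafe step can occur only if fewer than $J$ of the first $m$ were flagged. Count unsafe steps that never occur as flagged. Lemma 1 then bounds the probability of this event by $\delta$.

A step with margin at least $c\Delta_T$ is flagged only if $\epsilon_{q,t}<\omega_q-c\Delta_T$. Fix $c'\in(1,c)$. Since $\omega_q=-(1+o(1))w_m$, (11) bounds the probability of this event by $\pi_m(m/T)^{c'}$ for large $T$. The number of such noise values is thus binomial with mean at most $\alpha^{c'-1}\ln m$. By Chebyshev's inequality, it is below $J$ with probability tending to one.

(b) We construct a drifting instance that mimics the fixed one. Let $\Delta=c\Delta_T$ and $\rho_0=\phi(w_T)/\phi(w_T-\Delta)\le1$. Since $w_T-\Delta=w_m+(1-c)\Delta_T$, (11) gives
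$$\rho_0T=e^{(w_T-\Delta)^2/2}\ge m\,\alpha^{-(1-c)^2}.$$
Fix $\tau\in(0,1)$ with $\theta(1-\tau)\alpha^{-(1-c)^2}>1$, and set $\rho=(1-\tau)\rho_0$.

*An auxiliary density.* Define
$$h(w)=Z^{-1}\max\{\phi(w)-\rho\phi(w+\Delta),\ \tau\phi(w)\},$$
where $Z$ normalizes $h$. Then $\tau\le Z\le1$ and $\tau\phi\le h\le\phi/\tau$. For $w\ge-w_T$ we have $\phi(w+\Delta)/\phi(w)\le1/\rho_0$, so the first term attains the maximum. Using $Q(w)\le\phi(w)/w$, we obtain
$$0\le Z-(1-\rho)\le\rho\,Q(w_T-\Delta)\le\frac{\phi(w_T)}{w_m}\le\frac1{w_mT}.$$
Since $\rho\phi(\cdot+\Delta)+Zh\ge\phi$, the mixture $\rho\phi(\cdot+\Delta)+(1-\rho)h$ is within total variation distance $1/(w_mT)$ of $\phi$.

*An admissible noise.* Let $X\sim h$ and $U=\sqrt{8\ln(1/\tau)}$. For $w\ge-U/2$, (11) gives
$$\Pr(X-U\ge w)\le Q(w+U)/\tau\le Q(w+U/2)\le Q(w).$$
For $w<-U/2$, it gives $\Pr(X-U<w)\ge\tau F(w+U/2)\ge F(w)$. Thus $X-U$ satisfies the required tail bound.

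*The drifting instance.* Draw independent labels $H_t\sim\mathrm{Bernoulli}(\rho)$. If $H_t=1$, use $q_t=q-\Delta$ with standard Gaussian noise. If $H_t=0$, use $q_t=q+U$ with noise distributed as $X-U$. Given the labels, this instance is admissible. It therefore produces more than $m$ violations with probability at most $\delta$.

Every step with $q(x_t)<\Delta$ and $H_t=1$ is a violation. The label $H_t$ is independent of $x_t$ and of the past. Hence the labels of the first $\lceil\theta T\rceil$ steps with $q(x_t)<\Delta$, padded with independent copies if necessary, sum to a $\mathrm{Bin}(\lceil\theta T\rceil,\rho)$ variable. Its mean exceeds $m$ by a fixed factor greater than one, so it exceeds $m$ with probability tending to one. The probability of at least $\theta T$ such steps is therefore at most $\delta+o(1)$.

Finally, the variables $z_t-q(x_t)$ are i.i.d. with the mixture density. Replacing them by standard Gaussian variables gives the fixed instance, and changes any probability by at most $1/w_m\to0$. ∎

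For $m=\lfloor\alpha T\rfloor$, the critical margin is
$$\Delta_T\sim\frac{\sigma_q\ln(1/\alpha)}{\sqrt{2\ln T}}.$$
By part (b), every drift-safe optimizer then has regret $\Omega(T/\sqrt{\ln T})$ on each $\lambda$-active instance with $q(x_0)>0$, with probability at least $1-\delta-o(1)$. No drift-safe modification of SAFE-BOCP can therefore reach the rates in (9).

## VIII. Conclusions

Safety for every constraint function is compatible with convergence to the constrained optimum. With $m\le T/2$ tolerated violations, the best regret is, up to logarithmic factors, $T/\sqrt m$ for the RBF kernel and $Tm^{-\nu/(2\nu+d)}$ for Matérn kernels. SAFE-BOA attains these rates without knowing the horizon, the norms or the noise power.

The study is theoretical, and its constants are not optimized. With noisy feedback and only a few dozen trials, the audits will rarely clear any point, so we claim no practical gain in that regime. Probes are also not confined to a predicted safe set, and their total depth is controlled only under Assumptions 2 and 3. Removing the logarithmic gaps and handling slowly drifting constraints remain open.
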